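# Facet deflation, third moments and learning polytopes with d + k facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that learns any $d$-dimensional polytope with at most $d+k$ facets from uniformly random points in it, to total variation distance $\varepsilon$, in time $2^{O(k)}\operatorname{poly}(d,1/\varepsilon)$. It needs no non-degeneracy assumption, and its output again has at most $d+k$ facets. This answers a question of Goyal and Rademacher for polytopes with $d+O(\log d)$ facets. To our knowledge, no polynomial time algorithm was known even for $d+2$ facets. The algorithm has two parts. One recovers all but $O(k)$ facets from the third moment tensor. The other, which applies to every polytope, cancels the facets already found and obtains the span of the missing normals from a low-rank matrix.

## 1 Introduction

Estimating a set from random points inside it is one of the simplest forms of density estimation. In the *polytope learning problem* we receive independent uniform points from an unknown bounded, full-dimensional polytope $P\subset\mathbb R^d$ with at most $n$ facets. We must find a set $Q$ whose uniform distribution is within total variation distance $\varepsilon$ of that of $P$.

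Polynomially many points contain enough information for this. Goyal and Rademacher [GR, Section 4] asked whether polynomial time is also enough. The answer is known to be yes for parallelepipeds [FJK, NR] and for simplices [AGR]. In each case there is only one body up to affine maps, and the problem reduces to independent component analysis.

We call $k=n-d$ the *excess* of $P$. Simplices have excess 1. Polytopes of excess at most $k$ include products of $k$ simplices, simplices cut by $k-1$ arbitrary halfspaces, and bounded feasible regions of standard form linear programs with $k$ equations. Already at $k=2$ there is a continuum of affinely inequivalent shapes, and facets can be tiny or almost coincide.

We also study the *facet completion problem*. Besides the random points, we are given a list of halfspaces that nearly contain $P$, among them approximations to all but $K$ of its facets. The goal is again to learn $P$. The missing normals can point anywhere in $\mathbb R^d$, and there are no negative examples.

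### 1.1 Our results

**Facet completion.** We solve this problem for every polytope in time polynomial in $2^K$, $n$, $1/\varepsilon$ and the length of the list (Algorithm 1, Theorem 3.1). The algorithm need not know which members of the list are facets.

**Heavy facets.** Cut $P$ into pyramids over its facets, with common apex at the centroid. The *weight* of a facet is $d$ times the volume fraction of its pyramid. Weights never exceed 1. We find all facets of weight at least $1-\delta$ in polynomial time, where $\delta>0$ is an absolute constant (Algorithm 2, Theorem 4.1).

**Polytopes with $d+k$ facets.** The weights sum to $d$, so at most $k/\delta$ facets have weight below $1-\delta$. Together the two algorithms therefore learn $P$ in time $2^{O(k)}\operatorname{poly}(d,1/\varepsilon)$ (Algorithm 3, Theorem 5.1). A variant uses only $\operatorname{poly}(d,k,1/\varepsilon)$ points and takes time $k^{O(k)}\operatorname{poly}(d,1/\varepsilon)$. The degrees of the polynomials are large absolute constants.

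Thus the question of [GR] has a positive answer for excess $O(\log d)$. We do not answer it for an arbitrary polynomial number of facets, which would require polynomial dependence on $k$.

### 1.2 Related work

The closest result is that of Anderson, Goyal and Rademacher [AGR], who learn simplices from the third moment. Their analysis uses an explicit formula for that moment, whereas ours uses inequalities valid for all convex bodies. Gravin, Lasserre, Pasechnik and Robins [GLPR] reconstruct general polytopes from exact moments of high order. It is not known how to estimate those moments well enough from polynomially many points. Learning arbitrary convex bodies requires $2^{\Omega(\sqrt d)}$ points [GR].

For intersections of halfspaces with labeled examples, there are algorithms under Gaussian and log-concave distributions when the number of halfspaces is small [V1, V2, DKM]. Recent algorithms for more general distributions take time exponential in at least $\sqrt d$ [APS, PV]. From positive examples alone, a Gaussian truncated to one halfspace can be learned in polynomial time [LMZ, LSSW]. These results do not give polynomial time in our setting, which has more than $d$ halfspaces and no ambient distribution.

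Several of our tools have earlier sources:

- Contracting a tensor with a Gaussian vector, and waiting for a large correlation with a component, is due to Ma, Shi and Steurer [MSS].
- To apply this we need Letwin's variance bound for quadratic forms [Le]; see also Chen and Klartag [CK].
- The upper bound on facet weights is known in convex geometry, in sharper form [FHK].
- Chen and Rademacher [CR] combine deflation with a random search, exponential only in the excess, to decompose well-conditioned tensors of rank $d+k$.
- Integration by parts is used to find a hidden subspace in non-Gaussian component analysis [BKSSM].
- Our Lemma 6.1 is a remainder estimate of Brascamp–Lieb type, in the line of [BBN, CE]. For a Gaussian potential, the resulting test is close to Vempala's use of principal components [V1].

## 2 Notation and preliminaries

Arithmetic on reals has unit cost, and we count the eigendecomposition of a symmetric matrix as polynomial time. Throughout, $d\ge2$ and $\varepsilon\in(0,1)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. For a symmetric order-3 tensor $T$, let $T_u$ be the matrix $T(u,\cdot,\cdot)$. For convex bodies,
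$$d_{TV}(P,Q)=1-\frac{\operatorname{vol}(P\cap Q)}{\max(\operatorname{vol}P,\operatorname{vol}Q)}.$$

**Log-concave measures.** A distribution is *isotropic* if it has mean zero and identity covariance. A body is isotropic if its uniform distribution is. Linear images of log-concave measures are log-concave.

**Fact 2.1.**

(a) An isotropic convex body satisfies $\mathbb B\subseteq P\subseteq(d+1)\mathbb B$ [KLS].

(b) An isotropic log-concave $Y\in\mathbb R^r$ has density at most $(Cr)^r$, and at most 1 if $r=1$. Also $\mathbb P[|Y|>t\sqrt r]\le e^{1-t}$ [LV].

(c) A closed halfspace containing the mean of a log-concave distribution has measure at least $1/e$ [LV].

(d) A log-concave distribution supported in $\rho\mathbb B$ satisfies $\operatorname{Var}f\le C\rho^2\,\mathbb E|\nabla f|^2$ for smooth $f$ [KLS].

(e) A real isotropic log-concave $Y$ satisfies $|\mathbb EY^3|\le2$ [BE, Lemma 2].

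**Facets.** Except in Section 5, $P$ is isotropic, $\mu$ is its uniform distribution and $X\sim\mu$. Facet $F_i$ lies in the hyperplane $\langle a_i,x\rangle=b_i$, where $a_i$ is the outer unit normal and $1\le b_i\le d+1$. Its *pole* is $\alpha_i=a_i/b_i$. Let $\sigma_i$ be surface measure on $F_i$ divided by $\operatorname{vol}P$, and put $p_i=\sigma_i(F_i)$. The weight of $F_i$ is $w_i=b_ip_i$.

The decomposition into pyramids gives $X=R\Theta$ with $R$ and $\Theta$ independent. Here $R$ has density $dt^{d-1}$ on $[0,1]$, and $\Theta\in\partial P$ has law $\sum_i(b_i/d)\sigma_i$. In particular,
$$\sum_i p_i\le\sum_i w_i=d.\tag{2.1}$$

**Lemma 2.2.** Fix a facet $F_i$ and $\alpha\in\mathbb R^d$. Let $\alpha^\perp$ be the component of $\alpha$ orthogonal to $a_i$.

(a) For $0<t\le1$, $\ \mu(\langle\alpha,x\rangle>1)\ge\frac t{2d}\,\sigma_i(\langle\alpha,x\rangle\ge1+t)$.

(b) For $0<t\le\frac12$, $\ \mu(1-t<\langle\alpha,x\rangle\le1)\le2dt\,\mathbb P[\langle\alpha,\Theta\rangle>1-t]$.

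(c) For every interval $I$, $\ |\alpha^\perp|\,\sigma_i(\langle\alpha,x\rangle\in I)\le C|I|$.

*Proof.* For (a), use $b_i\ge1$ and $\mathbb P[R>1/(1+t)]\ge t/2$.

The event in (b) forces $\langle\alpha,\Theta\rangle>1-t$. Given $\Theta$, it confines $R$ to an interval of length at most $2t$, and the density of $R$ is at most $d$.

For (c), we may assume that $\alpha$ is a unit vector orthogonal to $a_i$. Let $A=\{x\in F_i:\langle\alpha,x\rangle\in I\}$. As $h\to0$, the event $\{\Theta\in A,\ R\ge1-h\}$ has probability $(1+o(1))b_ih\,\sigma_i(A)$. On this event, $(\langle a_i,X\rangle,\langle\alpha,X\rangle)$ lies in a rectangle with sides $b_ih$ and $|I|+2(d+1)h$. This pair has density at most $C$ by Fact 2.1(b). Let $h\to0$. ∎

Call $\alpha$ *$\gamma$-valid* if $\mu(\langle\alpha,x\rangle>1)\le\gamma$. By Fact 2.1(b,c) this probability is at least $1/e-1/|\alpha|$. So a $\gamma$-valid vector with $\gamma\le1/10$ has $|\alpha|\le4$.

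The next lemma says that a valid halfspace whose boundary reaches a substantial part of a facet is close to that facet.

**Lemma 2.3 (Contact).** Let $0<\tau\le1$ and $0<\beta\le\tau/(4d)$. If $\alpha$ is $\beta$-valid and $\sigma_i(\langle\alpha,x\rangle\ge1-\beta)\ge\tau$, then $|\alpha-\alpha_i|\le Cd^2\beta/\tau^2$.

*Proof.* Put $t=4d\beta/\tau\in[\beta,1]$. Lemma 2.2(a) gives $\sigma_i(\langle\alpha,x\rangle\ge1+t)\le\tau/2$, so
$$\sigma_i\big(|\langle\alpha,x\rangle-1|\le t\big)\ge\tau/2.$$
Lemma 2.2(c) now gives $|\alpha^\perp|\le Ct/\tau$. Write $\alpha=s\alpha_i+\alpha^\perp$. Evaluating at any point of $F_i$ in the displayed set gives $|s-1|\le t+(d+1)|\alpha^\perp|$. Finally, $|\alpha_i|\le1$. ∎

**Linear programs.** A sample $x_1,\dots,x_N$ is *$\gamma$-accurate* if its empirical measure $\hat\mu$ is within $\gamma$ of $\mu$ on every halfspace. By the Vapnik–Chervonenkis theorem, $N=\operatorname{poly}(d,1/\gamma,1/\varepsilon)$ points achieve this with probability $1-\varepsilon/3$. Given such a sample with $\gamma\le1/10$, put
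$$Z=\{\alpha:\langle\alpha,x_j\rangle\le1\text{ for all }j\}.$$
This set contains every pole, and all its members are $\gamma$-valid. For a subspace $U$, let $\mathrm{LP}(y,U)$ be a point of $Z\cap U$ that maximizes $\langle\cdot,y\rangle$ up to additive error $\gamma|y|$. Since $(d+1)^{-1}\mathbb B\subseteq Z\subseteq4\mathbb B$, the ellipsoid method finds one in polynomial time.

## 3 Facet completion

Suppose for a moment that we know all but $K$ facets exactly. Take a convex function $V\ge0$ that vanishes on most of $P$ and rises steeply just inside each known facet. Let $\pi$ be the probability measure proportional to $e^{-V}\mu$, and let $\tilde\sigma_i=e^{-V}\sigma_i/\mathbb E_\mu e^{-V}$. For Lipschitz $g$, the divergence theorem gives
$$\Phi(g):=\mathbb E_\pi[\nabla g-g\nabla V]=\sum_i a_i\int g\,d\tilde\sigma_i.\tag{3.1}$$
The expectation can be estimated from random points. On the right, the factor $e^{-V}$ cancels the known facets. So $\Phi(g)$ essentially lies in the span of the $K$ missing normals.

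The difficulty is that a test function isolating one missing facet depends on that facet. We show that a fixed family is enough: the constant function, the coordinates, and the partial derivatives of $V$. We collect them in the matrix
$$J=\mathbb E_\pi\nabla^2V-\operatorname{Cov}_\pi(\nabla V)+mm^\top+(I-M)^\top(I-M),\tag{3.2}$$
where $m=\mathbb E_\pi\nabla V$ and $M_{jl}=\operatorname{Cov}_\pi(x_j,\partial_lV)$. The top $K$ eigenvectors of $J$ reduce the search to $K$ dimensions.

### 3.1 Completion algorithm and main theorem

Version A of the algorithm is faster, and version B uses fewer points. Let $\mathcal L$ be the input list. Set $D=2^Kn(|\mathcal L|+1)/\varepsilon$ in version A, and $D=n(|\mathcal L|+1)/\varepsilon$ in version B. For a large absolute constant $C_0$, set
$$\xi=D^{-C_0},\qquad\omega=\xi^2,\qquad\eta=\xi^3,\qquad\gamma=\xi^4,\qquad p_*=\frac{\varepsilon}{160nd^2}.\tag{3.3}$$

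> **Algorithm 1 (Facet completion)**
>
> **Inputs:** random points from $P$, a list $\mathcal L\subset\mathbb R^d$, parameters $n,K,\varepsilon$.
>
> 1. Draw a sample large enough to be $\gamma$-accurate. It defines $\hat\mu$ and LP.
> 2. Let $V(x)=\eta^{-4}\sum_{\alpha\in\mathcal L}(\langle\alpha,x\rangle-1+\eta)_+^3$. From fresh points, compute a symmetric estimate $\tilde J$ of (3.2) with spectral error at most $\eta^4$.
> 3. Let $U$ be the span of the eigenvectors of the $\min(K,d)$ largest eigenvalues of $\tilde J$.
> 4. Append $\mathrm{LP}(y,U)$ to the list for each of the following $y$. In version A, use the projections onto $U$ of $\lceil1/\xi\rceil$ fresh points. In version B, use $\lceil(2K)^{C_0K}/\xi\rceil$ uniformly random unit vectors of $U$.
> 5. Delete every $\alpha$ with $\hat\mu(\langle\alpha,x\rangle>1-\omega)<p_*\omega/(4d)$.
> 6. Among the remaining vectors, choose a maximal subset $\mathcal L_*$ with pairwise distances greater than $2\xi$.
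>
> **Output:** $Q=\{x:\langle\alpha,x\rangle\le1\text{ for all }\alpha\in\mathcal L_*\}$.

**Theorem 3.1 (Correctness of Algorithm 1).** Let $P$ be an isotropic polytope with at most $n$ facets, and let $K\ge1$. Suppose that every member of $\mathcal L$ is $\gamma$-valid, and that all but at most $K$ poles of $P$ are within distance $\gamma$ of $\mathcal L$. Then, with probability at least $1-\varepsilon$, the output is a polytope with at most $n$ facets and $d_{TV}(P,Q)\le\varepsilon$.

Version A takes time $2^{O(K)}\operatorname{poly}(n,|\mathcal L|,1/\varepsilon)$. Version B uses $\operatorname{poly}(n,|\mathcal L|,1/\varepsilon)$ points and takes time $(2K)^{O(K)}\operatorname{poly}(n,|\mathcal L|,1/\varepsilon)$.

*Proof idea.* The matrix $J$ has at most $K$ non-negligible eigenvalues. Moreover, if $v^\top Jv$ is small, then $\langle v,\Phi(g)\rangle$ is small for *every* Lipschitz $g$. Choosing $g$ concentrated near a missing facet shows that its normal is almost in $U$.

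Next, the projection of that facet onto $U$ has a set of deep points, which a random ray hits with probability $2^{-O(K)}/\operatorname{poly}$ in version A. When it does, the linear program returns the facet accurately by Lemma 2.3. No fine net of $U$ is needed, which keeps the exponent of $1/\varepsilon$ independent of $K$.

Finally, steps 5 and 6 remove non-facets and duplicates. Minkowski's inequality shows that facets too small to detect can be omitted. ∎

The full proof is in Section 6.

## 4 Heavy facets from the third moment

Call a facet *heavy* if $w_i\ge1-\delta$. The absolute constant $\delta>0$ is chosen small enough for the estimates of this section. The constants $C$ and $O(\cdot)$ in those estimates do not depend on it. The constant $C_1$ is chosen after $\delta$. Put $T=-\mathbb EX^{\otimes3}$.

> **Algorithm 2 (Heavy facets)**
>
> **Inputs:** random points from $P$, parameters $\gamma,\varepsilon\in(0,1)$.
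>
> 1. Draw a sample large enough to be $\gamma'$-accurate, where $\gamma'=c\gamma/d^2$. It defines LP.
> 2. Compute an empirical estimate $\tilde T$ with $\|\tilde T-T\|_F\le\delta$.
> 3. Repeat $\lceil(d/\varepsilon)^{C_1}\rceil$ times: draw $g\sim N(0,I)$, let $u$ be a unit eigenvector for the largest eigenvalue of $\tilde T_g$, and record $\mathrm{LP}(u,\mathbb R^d)$ and $\mathrm{LP}(-u,\mathbb R^d)$.
>
> **Output:** the list $\mathcal L$ of recorded vectors.

**Theorem 4.1 (Correctness of Algorithm 2).** Let $P$ be any isotropic polytope. With probability at least $1-\varepsilon$, every member of $\mathcal L$ is $\gamma$-valid and the pole of every heavy facet is within $\gamma$ of $\mathcal L$. The running time is $\operatorname{poly}(d,1/\gamma,1/\varepsilon)$, and the length of $\mathcal L$ does not depend on $\gamma$.

The proof rests on two lemmas. The first shows that the distance to a heavy facet is almost exponentially distributed. The second deduces that its normal is almost an eigenvector of a slice of $T$.

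**Geometry of a heavy facet.** Let $S\ge0$ have a log-concave density $f$, with $f(0)$ its right limit at 0. Its survival function is log-concave, so
$$\mathbb P[S>t]\le e^{-f(0)t},\qquad\text{and hence}\qquad f(0)\,\mathbb ES\le1.\tag{4.1}$$

**Lemma 4.2.** Every facet has $w_i\le1$. If $F_i$ is heavy and $c_i$ is its centroid, then
$$b_i=1+O(\sqrt\delta),\qquad T(a_i,a_i,a_i)=2+O(\sqrt\delta),\qquad|c_i-a_i|=O(\sqrt\delta).$$

*Proof.* The slack $S=b_i-\langle a_i,X\rangle$ has mean $b_i$, variance 1 and density $p_i$ at zero. So $w_i\le1$ by (4.1).

Suppose $F_i$ is heavy, and let $h(t)=e^{-w_it}-\mathbb P[S/b_i>t]$. Then $0\le h(t)\le e^{-t/2}$ and $\int_0^\infty h=1/w_i-1\le2\delta$. By Cauchy–Schwarz, $\int_0^\infty t^{j-1}h(t)\,dt=O(\sqrt\delta)$ for $j=2,3$. Hence $\mathbb E(S/b_i)^j=j!+O(\sqrt\delta)$ for these $j$. It follows that
$$b_i^{-2}=\operatorname{Var}(S/b_i)=1+O(\sqrt\delta),\qquad T(a_i,a_i,a_i)=\mathbb E(S-b_i)^3=2+O(\sqrt\delta).$$

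Now take a unit vector $z\perp a_i$ and let $g(x)=e^{\sqrt\delta\langle z,x\rangle}$. Applying (4.1) under the log-concave measure proportional to $g\mu$ gives
$$\Big(\int g\,d\sigma_i\Big)\,\mathbb E[Sg]\le(\mathbb Eg)^2\le e^{C\delta}.$$
The last step uses $\mathbb E\langle z,X\rangle=0$ and the tail bound of Fact 2.1(b).

By Jensen's inequality, the first factor on the left is at least $p_ie^{\sqrt\delta\langle z,c_i\rangle}$. Since $\mathbb E[S\langle z,X\rangle]=0$, Jensen's inequality under $(S/b_i)\mu$ shows that the second is at least $b_i$. Thus $\sqrt\delta\langle z,c_i\rangle\le C\delta+\log(1/w_i)=O(\delta)$. This holds for all such $z$, and $\langle a_i,c_i\rangle=b_i$. ∎

**Spectral gap.** By Fact 2.1(e), the normal of a heavy facet nearly maximizes $T(u,u,u)$ over unit vectors.

**Lemma 4.3.** Let $a$ be the normal of a heavy facet. If $A$ is symmetric and $\|A-T_a\|\le2\delta$, then a unit eigenvector for the largest eigenvalue of $A$ is within $O(\delta^{1/4})$ of $\pm a$.

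*Proof.* For a unit vector $z\perp a$ and real $t$, Fact 2.1(e) gives
$$T(a,a,a)+3t\,T(a,a,z)+3t^2\,T(a,z,z)+t^3\,T(z,z,z)\le2(1+t^2)^{3/2}.$$
By polarization, all four values of $T$ are $O(1)$. Averaging over $t=\pm1$ gives
$$T(a,z,z)\le\frac{4\sqrt2-2+O(\sqrt\delta)}3\le\frac54.$$
Taking $t=\pm\delta^{1/4}$ gives $|T(a,a,z)|=O(\delta^{1/4})$.

So $A$ is within $O(\delta^{1/4})$ of a symmetric matrix that has $a$ as an eigenvector with eigenvalue 2, and whose other eigenvalues are at most $5/4$. The Davis–Kahan theorem gives the claim. ∎

*Proof of Theorem 4.1.* As $|X|\le d+1$, steps 1 and 2 each succeed with probability $1-\varepsilon/3$ using polynomially many points. Assume they do. Then all outputs are $\gamma$-valid.

For a unit vector $v$, Theorem A.1 gives
$$\|T_v\|_F^2=-\operatorname{Cov}\big(\langle v,X\rangle,\langle T_vX,X\rangle\big)\le\sqrt8\,\|T_v\|_F.$$
Therefore $v^\top\big(\sum_j\tilde T_{e_j}^2\big)v=\|\tilde T_v\|_F^2\le9$. For symmetric $d\times d$ matrices $A_j$, the matrix Gaussian series bound [Tr, Theorem 4.1.1] states that
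$$\mathbb E\Big\|\sum_jg_jA_j\Big\|\le\sqrt{2\log(2d)}\,\Big\|\sum_jA_j^2\Big\|^{1/2}.$$
Hence $\mathbb E\|\tilde T_g\|\le5\sqrt{\log(2d)}$.

Fix a heavy facet and write $g=ta_i+g'$, where $g'\perp a_i$ is independent of $t$. By Jensen's inequality, $\mathbb E\|\tilde T_{g'}\|\le\mathbb E\|\tilde T_g\|$. So, with probability at least $d^{-C/\delta^2}$,
$$\|\tilde T_{g'}\|\le10\sqrt{\log(2d)}\qquad\text{and}\qquad t\ge10\sqrt{\log(2d)}/\delta.$$
On this event $\|\tilde T_g/t-T_{a_i}\|\le2\delta$. By Lemma 4.3, after a choice of sign, $|u-a_i|=O(\delta^{1/4})$.

Let $q=b_iu/\langle a_i,u\rangle$, which lies in the hyperplane of $F_i$. By Lemma 4.2 we have $|q|\le2$, $|q-c_i|=O(\delta^{1/4})$ and $p_i\ge1/2$. Since $\alpha_i$ is feasible, $\alpha=\mathrm{LP}(u,\mathbb R^d)$ satisfies $\langle\alpha,q\rangle\ge1-2\gamma'$. Also $|\langle\alpha,q-c_i\rangle|\le|\alpha^\perp||q-c_i|$. Fact 2.1(c) and Lemma 2.2(c) then give
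$$\sigma_i\big(\langle\alpha,x\rangle\ge\langle\alpha,q\rangle\big)\ge p_i/e-C|q-c_i|\ge1/10.$$
(If $\alpha^\perp=0$, the set is all of $F_i$.) By Lemma 2.3, $|\alpha-\alpha_i|\le Cd^2\gamma'\le\gamma$.

There are at most $2d$ heavy facets by (2.1). For $C_1$ large, the repetitions find all of them with probability $1-\varepsilon/3$. ∎

## 5 Learning polytopes with d + k facets

We now drop the assumption of isotropy and combine the two algorithms.

> **Algorithm 3 (Learning a polytope)**
>
> **Inputs:** random points from $P$, parameters $k,\varepsilon$.
>
> 1. Estimate the mean and covariance, and use the estimates to standardize all later points.
> 2. Set $n=d+k$, $K=\lceil k/\delta\rceil$ and $\varepsilon'=\varepsilon/4$. Compute $\gamma$ from (3.3), using $\varepsilon'$ and the list length of Algorithm 2.
> 3. Run Algorithm 2 with $\gamma,\varepsilon'$. Run Algorithm 1 on the resulting list with $n,K,\varepsilon'$.
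>
> **Output:** the resulting polytope, in the original coordinates.

**Theorem 5.1 (Correctness of Algorithm 3).** Let $P\subset\mathbb R^d$ be any bounded, full-dimensional polytope with at most $d+k$ facets. With probability at least $1-\varepsilon$, Algorithm 3 outputs a polytope $Q$ with at most $d+k$ facets and $d_{TV}(P,Q)\le\varepsilon$.

With version A of Algorithm 1, the time and the number of points are $2^{O(k)}\operatorname{poly}(d,1/\varepsilon)$. With version B, the number of points is $\operatorname{poly}(d,k,1/\varepsilon)$ and the time is $k^{O(k)}\operatorname{poly}(d,1/\varepsilon)$.

*Proof.* Suppose first that step 3 receives points from an exactly isotropic polytope. By (2.1), $\sum_i(1-w_i)\le k$, and by Lemma 4.2 each term is nonnegative. So at most $k/\delta$ facets are not heavy. By Theorem 4.1, the list satisfies the hypotheses of Theorem 3.1 with probability $1-\varepsilon/4$. Step 3 thus achieves error $\varepsilon/4$ with probability $1-\varepsilon/2$, within the stated resources. Let $N$ be the number of points it uses.

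For the general case we use a coupling, as in [NR, AGR]. By affine equivariance, Fact 2.1(a) and Hoeffding's inequality, $\operatorname{poly}(d,1/\theta,1/\varepsilon)$ points in step 1 give the following with probability $1-\varepsilon/4$. The standardized polytope is $\tilde P=AP'+b$, where $P'$ is isotropic and $\|A-I\|,|b|\le\theta$.

Comparing support functions gives
$$(1-(d+2)\theta)P'\subseteq\tilde P\subseteq(1+(d+2)\theta)P',$$
so $d_{TV}(\tilde P,P')\le Cd^2\theta$. Take $\theta=c\varepsilon/(d^2N)$. Then $N$ points from $\tilde P$ can be coupled to agree with $N$ points from $P'$ with probability $1-\varepsilon/4$. Apply the first paragraph to $P'$, and conclude by the triangle inequality and the affine invariance of $d_{TV}$. ∎

## 6 Proof of Theorem 3.1

We treat deflation, the search in $U$ and the selection of facets in Sections 6.1–6.3. Section 6.4 bounds the error of the output.

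Write $A\lesssim B$ if $A\le D^CB$ for an absolute constant $C$ that does not depend on $C_0$. For example, $1/p_*\lesssim1$. We use finitely many such estimates, and choose $C_0$ so large that every hidden factor is at most $\xi^{-1/2}$.

Call a facet *significant* if $p_i\ge p_*$, and *listed* if its pole is within $\gamma$ of the input list $\mathcal L$. Assume that the sample of step 1 is $\gamma$-accurate. All vectors considered by the algorithm are then $\gamma$-valid and have norm at most 4.

### 6.1 Deflation

The function $V$ is convex and $C^2$. On $P$, its first two derivatives are $\lesssim\eta^{-4}$. By validity and Lemma 2.2(b),
$$\mu(V>0)\le|\mathcal L|(\gamma+2d\eta)\le\tfrac12.$$
Hence $\frac12\le\mathbb E_\mu e^{-V}\le1$ and $\tilde\sigma_i\le2\sigma_i$.

Every expectation in (3.2) is therefore a ratio of $\mu$-expectations of functions bounded by $\operatorname{poly}(1/\eta)$, with denominator at least $1/2$. By Hoeffding's inequality, $\operatorname{poly}(1/\eta)$ points give $\|\tilde J-J\|\le\eta^4$ with probability $1-\varepsilon/3$. Assume this as well.

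In the rest of this subsection, expectations are under $\pi$. For a unit vector $v$, put
$$S=\partial_vV,\qquad\Delta(v)=\mathbb E\,\partial_v^2V-\operatorname{Var}S.$$
Then $Mv=\operatorname{Cov}(x,S)$ and
$$v^\top Jv=\Delta(v)+(\mathbb ES)^2+|v-Mv|^2.\tag{6.1}$$

**Lemma 6.1 ($J$ controls all test functions).** We have $\Delta(v)\ge0$. If $|g|\le1$ on $P$ and $g$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, then
$$|\langle v,\Phi(g)\rangle|\le Cd\Lambda\sqrt{v^\top Jv}.$$

*Proof.* We first show that $\Delta(v)\ge0$ and that
$$\big|\operatorname{Cov}(S,g)-\langle Mv,\mathbb E\nabla g\rangle\big|\le Cd\Lambda\sqrt{\Delta(v)}.\tag{6.2}$$
Every term converges when $V$ is mollified and $P$ is approximated from inside by smooth convex bodies. So for these two claims we may assume that both are smooth.

Let $\varphi$ be given by Fact B.1 for $f=S$. Since $\nabla S=\nabla^2V\,v$, we have $\operatorname{Var}S=\mathbb E\langle\nabla^2V\,v,\nabla\varphi\rangle$. Therefore
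$$
\begin{aligned}
\Delta(v)&=\mathbb E\langle\nabla^2V\,v,v\rangle-2\,\mathbb E\langle\nabla^2V\,v,\nabla\varphi\rangle+\operatorname{Var}S\\
&\ge\mathbb E\langle\nabla^2V(v-\nabla\varphi),v-\nabla\varphi\rangle+\mathbb E\|\nabla^2\varphi\|_F^2\\
&\ge\mathbb E\|\nabla^2\varphi\|_F^2.
\end{aligned}
$$
Testing Fact B.1 against the coordinate functions gives $\mathbb E\nabla\varphi=Mv$. Fact 2.1(d), applied to each $\partial_j\varphi$, then gives $\mathbb E|\nabla\varphi-Mv|^2\le Cd^2\Delta(v)$. The left side of (6.2) equals $|\mathbb E\langle\nabla\varphi-Mv,\nabla g\rangle|$, so Cauchy–Schwarz proves (6.2).

By the definition of $\Phi$,
$$\langle v,\Phi(g)\rangle=\langle v-Mv,\mathbb E\nabla g\rangle-\mathbb ES\,\mathbb Eg-\big(\operatorname{Cov}(S,g)-\langle Mv,\mathbb E\nabla g\rangle\big).$$
Bound the three terms using (6.1) and (6.2). ∎

**Lemma 6.2 (Low rank).** Every unit vector $v\perp U$ satisfies $v^\top Jv\le3\eta^4$.

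*Proof.* We may assume $K<d$. For each listed facet, some $\alpha\in\mathcal L$ satisfies $\langle\alpha,x\rangle\ge1-(d+1)\gamma\ge1-\eta/2$ on that facet. So $V\ge1/(8\eta)$ there.

Let $v$ be a unit vector orthogonal to the normals of the unlisted facets. By (3.1) and (2.1),
$$|\langle v,\Phi(g)\rangle|\le2d\,e^{-1/(8\eta)}\max_P|g|.$$
The quantities in (6.1) are all of this form:
$$\mathbb ES=-\langle v,\Phi(1)\rangle,\qquad(v-Mv)_j=\langle v,\Phi(x_j-\mathbb Ex_j)\rangle,\qquad\Delta(v)=\langle v,\Phi(S-\mathbb ES)\rangle.$$
Hence $v^\top Jv\lesssim\eta^{-4}e^{-1/(8\eta)}$, and so $v^\top Jv\le\eta^4$.

This holds on a subspace of codimension at most $K$. By the min-max principle, the $(K+1)$-st largest eigenvalue of $\tilde J$ is at most $2\eta^4$. Thus $v^\top\tilde Jv\le2\eta^4$ for unit $v\perp U$, and the claim follows. ∎

**Lemma 6.3 (Missing normals).** Every significant facet $F_h$ satisfies $\operatorname{dist}(\alpha_h,\mathcal L)\lesssim\eta$ or $\operatorname{dist}(a_h,U)\lesssim\eta$.

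*Proof.* If some $\alpha\in\mathcal L$ has $\sigma_h(\langle\alpha,x\rangle\ge1-\eta)\ge p_*/(2|\mathcal L|)$, then Lemma 2.3 gives the first alternative. Otherwise $V$ vanishes on a part of $F_h$ of $\sigma_h$-measure at least $p_*/2$, so $\tilde\sigma_h(F_h)\ge p_*/2$.

In that case let
$$g(x)=\Big(1-\frac{b_h-\langle a_h,x\rangle}{\eta}\Big)_+,\qquad g_i=\int g\,d\tilde\sigma_i.$$
Then $\Phi(g)=\sum_ig_ia_i$, all $g_i\ge0$, and $g_h\ge p_*/2$. Put $\theta_i=(1-\langle a_i,a_h\rangle^2)^{1/2}$. On $P$, the function $g$ is at most 1 and is supported in a slab of width $\eta$ normal to $a_h$. So Lemma 2.2(c) gives $\theta_ig_i\le C\eta$. The component of $\Phi(g)$ orthogonal to $a_h$ therefore has norm at most $Cn\eta$.

For the component along $a_h$, consider a term with $\langle a_i,a_h\rangle<0$ and $g_i>0$. There is $x\in F_i$ with $\langle a_h,x\rangle\ge0$, and then
$$1\le\langle a_i,x\rangle\le\theta_i|x|\le\theta_i(d+1).$$
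So $g_i\le Cd\eta$ for such a term. It follows that $\langle\Phi(g),a_h\rangle\ge p_*/2-Cnd\eta\ge p_*/4$.

For a unit vector $v\perp U$, Lemmas 6.1 and 6.2 with $\Lambda=1/\eta$ give $|\langle v,\Phi(g)\rangle|\le Cd\eta$. Hence $|\langle v,a_h\rangle|\le Cn\eta/p_*\lesssim\eta$. ∎

### 6.2 Search in the subspace

**Lemma 6.4.** Suppose $F_h$ is significant and $\operatorname{dist}(a_h,U)\lesssim\eta$. One trial of step 4 returns $\alpha$ with $|\alpha-\alpha_h|\lesssim\eta$ with probability $\gtrsim1$ in version A, and with probability $\gtrsim(2K)^{-CK}$ in version B.

*Proof.* Let $\nu$ be the projection onto $U$ of the uniform distribution on $F_h$. Apply Lemma B.3 with $\lambda=1/2$ in version A and $\lambda=1/(2K)$ in version B. We obtain a set $G\subseteq\operatorname{proj}_UF_h$ such that, for all $q\in G$ and $\alpha\in U$,
$$\sigma_h\big(\langle\alpha,x\rangle\ge\langle\alpha,q\rangle\big)\ge\tau:=256^{-\lambda K}p_*/3.$$
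In both versions $\tau\gtrsim1$. Let $\mathcal C=\{tq:t>0,\ q\in G\}$.

*Every $y\in\mathcal C$ succeeds.* Put
$$\kappa=(d+1)\operatorname{dist}(\alpha_h,U)\lesssim\eta,\qquad\alpha'=\frac{\operatorname{proj}_U\alpha_h}{1+\kappa}.$$
Then $\langle\alpha',x\rangle\le1$ on $P$, so $\alpha'\in Z\cap U$. Also $\langle\alpha',x\rangle\ge1-2\kappa$ on $F_h$, and hence on $G$. If $y=tq$ with $q\in G$, then $\alpha=\mathrm{LP}(y,U)$ satisfies
$$\langle\alpha,q\rangle\ge\langle\alpha',q\rangle-\gamma|q|\ge1-\beta,\qquad\beta:=2\kappa+(d+1)\gamma\lesssim\eta.$$
Lemma 2.3 gives $|\alpha-\alpha_h|\lesssim\eta$.

*Probability of hitting $\mathcal C$.* Let $Y=\operatorname{proj}_UX$. From $X=R\Theta$ and Lemma B.3,
$$\mathbb P[Y\in\mathcal C]\ge\frac{w_h}d\,\nu(G)\ge s:=\frac{p_*}{2d}\Big(\frac\lambda{64}\Big)^K.$$
This settles version A.

For version B, let $r=\dim U$ and $t=\log(2e/s)$. The vector $Y$ is isotropic in $U$. By Fact 2.1(b), the set $\mathcal C\cap t\sqrt r\,\mathbb B$ has probability at least $s/2$, and so has $r$-dimensional volume at least $s/(2(Cr)^r)$. The ball of radius $t\sqrt r$ in $U$ has volume at most
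$$(2t\sqrt r)^r\le(2\sqrt r)^r\,r!\,e^t.$$
Since $\mathcal C$ is a cone, a uniform direction lies in it with probability at least the ratio of these two bounds. That ratio is at least $s^2(2K)^{-CK}$. With $\lambda=1/(2K)$, this has the claimed form. ∎

Take a union bound over at most $n$ facets. By Lemmas 6.3 and 6.4, with probability at least $1-\varepsilon/3$,
$$\text{every significant pole is within distance}\lesssim\eta\text{ of the list after step 4.}\tag{6.3}$$

### 6.3 Selection of facets

**Lemma 6.5.** Assume (6.3). Then every member of $\mathcal L_*$ is within $\xi$ of a pole, every significant pole is within $3\xi$ of $\mathcal L_*$, and $|\mathcal L_*|\le n$.

*Proof.* Suppose $F_i$ is significant and $|\alpha-\alpha_i|\lesssim\eta$. Then $|\langle\alpha-\alpha_i,x\rangle|\le\omega/2$ on $P$, so
$$\mu(\langle\alpha,x\rangle>1-\omega)\ge\mathbb P[\Theta\in F_i,\ R>1-\omega/2]\ge\frac{p_*\omega}{2d}.$$
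Since the sample is $\gamma$-accurate, $\alpha$ survives step 5.

Conversely, suppose $\alpha$ survives. By accuracy and validity,
$$\mu(1-\omega<\langle\alpha,x\rangle\le1)\ge\frac{p_*\omega}{4d}-2\gamma\ge\frac{p_*\omega}{8d}.$$
Lemma 2.2(b) gives $\mathbb P[\langle\alpha,\Theta\rangle>1-\omega]\ge p_*/(16d^2)$. As $b_i/d\le2$, some facet has
$$\sigma_i(\langle\alpha,x\rangle\ge1-\omega)\ge\frac{p_*}{32nd^2}.$$
By Lemma 2.3, $|\alpha-\alpha_i|\lesssim\omega$, so $|\alpha-\alpha_i|\le\xi$.

Two members of $\mathcal L_*$ cannot be within $\xi$ of the same pole, so $|\mathcal L_*|\le n$. By maximality, every survivor is within $2\xi$ of $\mathcal L_*$. ∎

### 6.4 Error and running time

*Proof of Theorem 3.1.* The accuracy of the sample, the accuracy of $\tilde J$ and (6.3) hold together with probability at least $1-\varepsilon$. Assume they do.

By Lemma 6.5, every $\alpha\in\mathcal L_*$ satisfies $\langle\alpha,x\rangle\le1+(d+1)\xi$ on $P$. Hence
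$$P_-:=\frac P{1+(d+1)\xi}\subseteq P\cap Q,\qquad\operatorname{vol}P_-\ge(1-\varepsilon/2)\operatorname{vol}P.$$

For an upper bound on the volume, let $\rho=20d^2$ and $Q'=Q\cap\rho\mathbb B$. By Lemma 6.5, the support function of $Q'$ satisfies $h_{Q'}(a_i)\le b_i(1+3\rho\xi)$ for significant facets. For the other facets, $h_{Q'}(a_i)\le\rho$. Fact B.2(a) and (2.1) give
$$\Big(\frac{\operatorname{vol}Q'}{\operatorname{vol}P}\Big)^{1/d}\le\frac1d\sum_ip_ih_{Q'}(a_i)\le1+3\rho\xi+\frac{np_*\rho}d\le1+\frac\varepsilon{4d}.$$
So $\operatorname{vol}Q'\le(1+\varepsilon/2)\operatorname{vol}P$.

Suppose $Q$ contained a point $x$ of norm $\rho$. Then $Q'$ would contain both $P_-$ and the segment $[0,x]$. Chords of $P_-$ have length at most $2(d+1)$, so Fact B.2(b) would give
$$\operatorname{vol}Q'\ge\frac\rho d\cdot\frac{\operatorname{vol}P_-}{2(d+1)}\ge3\operatorname{vol}P,$$
a contradiction. As $Q$ is convex and contains 0, we get $Q=Q'$. Thus $Q$ is a polytope with at most $n$ facets, and
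$$d_{TV}(P,Q)\le1-\frac{1-\varepsilon/2}{1+\varepsilon/2}\le\varepsilon.$$

All sample sizes, and the cost of each linear program, are $\operatorname{poly}(D)$. The total time is polynomial in $D$ and the number of trials in step 4. This gives the stated bounds for both versions. ∎

## Appendix A. Variance of quadratic forms

The following inequality and the argument for it are due to Letwin [Le]; see also [CK]. Because the result is recent, we include a proof of the case we use.

**Theorem A.1.** If $X$ is uniform on an isotropic convex body $P$ and $A$ is symmetric, then $\operatorname{Var}\langle AX,X\rangle\le8\|A\|_F^2$.

*Proof.* By approximation, assume that $P$ is smooth and $A$ is invertible. Write $A=B^{1/2}OB^{1/2}$, where $B=(A^2)^{1/2}$ and $O$ is symmetric and orthogonal.

By [BB] and [Kl, Theorem 1.1], there is a smooth convex $\psi:\mathbb R^d\to\mathbb R$ with the following properties. The measure $\nu=e^{-\psi}dy$ is a probability measure. The map $\nabla\psi$ is a diffeomorphism onto the interior of $P$ that sends $\nu$ to $\mu$. The Hessian $H=\nabla^2\psi$ is bounded. In particular, $\det H=e^{-\psi}\operatorname{vol}P$.

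Realize $X$ as $\nabla\psi$ under $\nu$. Integration by parts gives $\mathbb E[Xg(X)]=\mathbb E[H\nabla g(X)]$ for $g$ smooth on $P$. In particular $\mathbb EH=I$. Put $W=B^{1/2}HB^{1/2}$ and $F=\|W\|_F^2$.

*Reduction to $\mathbb EF$.* Let $Y=B^{1/2}X$ and $f(y)=\langle Oy,y\rangle$, so that $f(Y)=\langle AX,X\rangle$. Apply Fact B.1 to $f$ on $B^{1/2}P$ with $V=0$. Then
$$\operatorname{Var}f=2\,\mathbb E\langle OY,\nabla\varphi(Y)\rangle=2\,\mathbb E\operatorname{tr}\big(OW\nabla^2\varphi(Y)\big)\le2\sqrt{\mathbb EF\cdot\operatorname{Var}f}.$$
It therefore suffices to prove $\mathbb EF\le2\|B\|_F^2$.

*A differential inequality.* Let $Lu=\operatorname{tr}(H^{-1}\nabla^2u)$. The cofactor matrix of $H$ has divergence-free rows, so $L$ is symmetric under $\nu$ when one of the two functions has compact support. Differentiating $\log\det H=-\psi+\text{const}$ twice gives
$$LH=N-H,\qquad N_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH).$$
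Hence
$$LF=2\operatorname{tr}(BHBN)-2F+2\Gamma,\qquad\Gamma:=\sum_{a,b}(H^{-1})_{ab}\operatorname{tr}(\partial_aW\,\partial_bW).$$
At a given point, change coordinates linearly so that $H=I$ and $B=\operatorname{diag}(\beta_i)$, with $B$ transforming like $H^{-1}$. By symmetry of the third derivatives,
$$\operatorname{tr}(BHBN)=\sum_{i,j,l}\beta_i^2\psi_{ijl}^2\ge\sum_{i,j,l}\beta_i\beta_j\psi_{ijl}^2=\Gamma.$$
So $LF\ge4\Gamma-2F$.

*Integration.* Let $\psi_0=\psi-\min\psi$, which has compact sublevel sets, and let $G=\langle H^{-1}\nabla\psi,\nabla\psi\rangle$. For smooth $\theta$,
$$L\big[\theta(\psi_0/t)\big]=\frac dt\,\theta'(\psi_0/t)+\frac G{t^2}\,\theta''(\psi_0/t).$$
First take $\theta$ convex, zero on $[3,\infty)$, with $\theta''\ge1$ on $[0,2]$. The left side has mean zero, so $t^{-2}\,\mathbb E[G\mathbf 1_{\psi_0\le2t}]\le Cd/t$.

Next take $0\le\theta\le1$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Then $\chi_t=\theta(\psi_0/t)$ satisfies $\mathbb E|L\chi_t|\le Cd/t$. As $F$ is bounded,
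$$\mathbb E[\chi_t(4\Gamma-2F)]\le\mathbb E[F\,L\chi_t]\to0\qquad(t\to\infty).$$
Fatou's lemma gives $2\,\mathbb E\Gamma\le\mathbb EF$.

The Brascamp–Lieb inequality states that $\operatorname{Var}_\nu u\le\mathbb E\langle H^{-1}\nabla u,\nabla u\rangle$. Apply it to the entries of $W$, whose mean is $B$. We get $\mathbb EF-\|B\|_F^2\le\mathbb E\Gamma\le\mathbb EF/2$, as required. ∎

## Appendix B. Technical lemmas

### B.1 Classical inequalities

**Fact B.1** (Neumann problem and Reilly's formula; see [KM]). Let $\Omega$ be a smooth convex body and $V$ a smooth convex function. Let $\pi$ be the probability measure proportional to $e^{-V}\mathbf 1_\Omega$. For every smooth $f$ on $\Omega$ there is $\varphi$, smooth up to the boundary, such that
$$\operatorname{Cov}_\pi(f,g)=\mathbb E_\pi\langle\nabla\varphi,\nabla g\rangle\quad\text{for all Lipschitz }g,$$
$$\operatorname{Var}_\pi f\ge\mathbb E_\pi\|\nabla^2\varphi\|_F^2+\mathbb E_\pi\langle\nabla^2V\,\nabla\varphi,\nabla\varphi\rangle.$$

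Here $\varphi$ solves $\operatorname{tr}\nabla^2\varphi-\langle\nabla V,\nabla\varphi\rangle=\mathbb E_\pi f-f$ with zero normal derivative. The boundary term in Reilly's formula is nonnegative because $\Omega$ is convex.

**Fact B.2.** Let $Q\subset\mathbb R^d$ be a convex body with support function $h_Q$.

(a) (Minkowski's first inequality [Sch].) In the notation of Section 2, $(\operatorname{vol}Q/\operatorname{vol}P)^{1/d}\le\frac1d\sum_ip_ih_Q(a_i)$.

(b) ([RS].) If $Q$ contains a segment of length $\rho$ parallel to $x$, then $\operatorname{vol}Q\ge\frac\rho d\operatorname{vol}_{d-1}(\operatorname{proj}_{x^\perp}Q)$.

### B.2 Deep points

**Lemma B.3.** Let $\nu$ be a log-concave probability measure on a space of dimension at most $K$, and let $0<\lambda\le1/2$. Its support contains a set $G$ with $\nu(G)\ge\frac12(\lambda/64)^K$ such that every closed halfspace meeting $G$ has measure at least $256^{-\lambda K}/3$.

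*Proof.* Work in the affine hull of the support, of dimension $r\le K$. The case $r=0$ is trivial. Let $f$ be the density and $f_*=\sup f$. For a point $x$, a Borel set $A$ and $0<s<1$, log-concavity gives
$$\nu\big((1-s)x+sA\big)\ge s^rf(x)^{1-s}\int_Af^s\ge s^r\big(f(x)/f_*\big)^{1-s}\nu(A).\tag{B.1}$$
The first inequality, with $s=1/2$ and $A$ the whole space, implies $\int\sqrt{f_*f}\le2^r$. So the convex set $\Omega=\{f\ge64^{-r}f_*\}$ satisfies
$$\nu(\Omega^c)\le8^{-r}\int\sqrt{f_*f}\le\tfrac14.$$
Since $1/4<1/e$, Fact 2.1(c) shows that the mean $z$ of $\nu$ lies in $\Omega$.

Put $G=(1-\lambda)z+\lambda\Omega$. By (B.1), $\nu(G)\ge\frac34(\lambda/64)^r$. A closed halfspace containing the point $(1-\lambda)z+\lambda x$, with $x\in\Omega$, contains $\lambda x+(1-\lambda)H$, where $H$ is the parallel halfspace with $z$ on its boundary. By (B.1) and Fact 2.1(c), its measure is at least $(1-\lambda)^r64^{-\lambda r}/e$. Finally, $1-\lambda\ge4^{-\lambda}$. ∎
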